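# Stochastic approximation of hybrid systems: long-run behavior in flow time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how a stochastic approximation of a hybrid inclusion can distribute its flow time in the long run. The data satisfy the hybrid basic conditions, Zeno behavior is allowed, and solutions are complete in the $t$ direction. The bias of the increments and their conditional moments of order $\alpha\in(1,2]$ are assumed negligible, on average, relative to the elapsed flow time. Then the occupation measures of paths that remain in a compact set almost surely accumulate in a convex set of *steady measures*, defined by Lyapunov-like inequalities. Conversely, for any vanishing, nonsummable step sizes, every nonempty, closed, connected set of steady measures is the accumulation set for some approximation in the same class. Boundedness can be traded for a global attractor, if mass is allowed to escape to infinity. Under the assumptions of the convergence theorem of Teel, Sanfelice, and Goebel, the Morse sets that carry no steady measure can be deleted from its conclusion.

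*Keywords:* hybrid systems, stochastic approximation, occupation measures, Zeno behavior, martingale methods, convex duality.

## 1. Introduction

Stochastic approximation began with [1]. Its relation to differential equations is developed in [2], and its limit sets for differential inclusions are described in [3]. Teel, Sanfelice, and Goebel [4] extended the theory to hybrid inclusions

$$x\in C\quad \dot x\in F(x),\qquad\qquad x\in D\quad x^+\in G(x), \tag{1}$$

approximated with step sizes $h_k>0$ and noise $\mathbf y_k$ by

$$x\in C\quad x^+-x\in h^+\widehat F(x,y^+,h^+),\qquad\qquad x\in D\quad x^+\in G(x). \tag{2}$$

Their main result, [4, Theorem 8.8 and Corollary 8.9], assumes a global attractor, locally bounded variance, and square summable, nonsummable step sizes. It states that bounded solutions that are complete in the $t$ direction converge to the Morse sets of any Morse decomposition, and hence to the chain-recurrent set. Goebel and Teel [5] removed the attractor, relaxed the conditions on noise and step sizes, allowed random jumps, and proved that omega-limit sets are internally chain transitive. Two time scales are treated in [6].

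Two limitations remain. First, chains measure time by $t+j$, so a fixed point of $G$ is chain recurrent whatever the flow does there. The information that the approximation keeps flowing is lost. This matters for systems with Zeno behavior [7]. It also matters for projected algorithms [2], where $G$ is the projection onto $C$ and fixes every boundary point. Second, if the noise is only known to have bounded variance, square summability cannot be dropped from a statement about convergence of paths (Remark 4.4).

This paper addresses both by studying the fraction of *flow time* spent in each region. The contributions are as follows.

(i) Under an averaged condition on the errors, the limiting occupation measures of bounded paths are steady (Theorem 4.2). Square summability, finite variance, a global attractor, and a bound on the frequency of jumps are not needed. Under the assumptions of [4], this sharpens its main theorem (Corollary 4.3).

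(ii) With a global attractor, boundedness is not needed, although mass may then escape to infinity (Theorem 4.5).

(iii) The description is exact for this class of approximations (Theorem 5.1).

(iv) If the compact set in question contains no complete solution that only jumps, the steady measures are the occupation measures of stationary solutions (Theorem 6.1). If some smooth function decreases across each jump by at least its length, they satisfy a balance law with a post-Zeno drift (Proposition 6.2).

For systems without jumps, invariance of limiting occupation measures is due to Benaïm and Schreiber [8] and Faure and Roth [9]. The approach through test functions is that of [10] and [11]. The new difficulty is that jumps may be infinitely frequent per unit of flow time and may then convert zero-mean noise into drift. Section 7 shows that neither smooth test functions nor the usual pathwise noise condition suffices in that case. The duality used here is in the spirit of [12] and [13], and its proof uses Rockafellar's construction of potentials [14]. The concatenation in Section 5 follows Sigmund [15].

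Without square summability, the conclusions concern time averages and not convergence of paths. The converse is proved for the class in Assumption 2.2, not for the narrower class of [4].

Section 2 gives the assumptions and Section 3 defines steady measures. Sections 4–6 contain the results listed above, and Section 7 contains examples. The proof of the duality theorem is deferred to Section 8.

*Notation:* $\mathbb B$ is the closed unit ball, $\delta_x$ is the unit mass at $x$, and $\mathbf 1_S$ is the indicator of $S$. Measures converge weakly unless stated otherwise.

## 2. Solutions to stochastic approximation

The solution concepts for (1) and (2) are those of [4, Sections 2 and 4]. The hybrid basic conditions are in force throughout.

**Assumption 2.1.** *The sets $C,D\subset\mathbb R^n$ are closed. The mappings $F,G$ are outer semicontinuous and locally bounded. The values of $F$ on $C$ are nonempty and convex, and those of $G$ on $D$ are nonempty.*

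A solution $\mathbf x$ of (2) is indexed by the number $k$ of flow steps and the number $j$ of jumps, and is adapted to the filtration $\{\mathcal F_k\}$ of the noise. It is *complete in the $t$ direction* if $k$ is almost surely unbounded. Only such solutions are considered.

Let $x_k\in C$ be the state from which flow step $k+1$ is taken, and let $z_{k+1}$ be the state at which it lands. Then $x_k$ and $z_k$ are $\mathcal F_k$-measurable, and $x_{k+1}$ is reached from $z_{k+1}$ by finitely many jumps, possibly none. Put $v_{k+1}:=z_{k+1}-x_k$ and $\tau_k:=h_1+\dots+h_k$. The *occupation measures* are

$$\mu_{k,k'}:=\frac1{\tau_{k'}-\tau_k}\sum_{i=k}^{k'-1}h_{i+1}\delta_{x_i},\qquad \mu_k:=\mu_{0,k}.$$

Fix $\alpha\in(1,2]$ and define the error of a flow step by

$$e_k:=\operatorname{dist}\big(\mathbb E[v_{k+1}\,|\,\mathcal F_k],\,h_{k+1}F(x_k)\big)+\mathbb E\big[|v_{k+1}|^\alpha\,|\,\mathcal F_k\big].$$

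**Assumption 2.2.** *One has $\tau_k\to\infty$. Almost surely, each $e_k$ is finite and, for every compact $S$,*

$$\sum_{i<k}e_i\mathbf 1_S(x_i)=o(\tau_k).$$

**Remark 2.3.** The mean condition in [4, Assumption 8.1] involves $[\varepsilon,\Delta]F$, where $0<\varepsilon\le1\le\Delta$. This mapping also satisfies Assumption 2.1. In comparisons with [4], $F$ stands for it.

That assumption gives $e_i=O(h_{i+1}^2+h_{i+1}^\alpha)$ on compact sets. By Hölder's inequality, Assumption 2.2 then holds for every $\alpha$ as soon as $\tau_k\to\infty$ and $\sum_{i\le k}h_i^2=o(\tau_k)$. In particular, any vanishing, nonsummable step sizes will do. With such step sizes, Assumption 2.2 also admits zero-mean noise whose conditional moments are bounded only up to order $\alpha<2$.

**Example 2.4** (Bouncing ball with friction). Let the state be $(a,b,w)$, consisting of height, vertical velocity, and horizontal velocity. With $\rho\in(0,1)$, take

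$$C=\{a\ge0\},\quad F=(b,-1,2-w),\qquad D=\{a\le0,\ b\le0\},\quad G=(0,-\rho b,\ w+(1+\rho)b).$$

Each impact reduces $w$ by the vertical impulse. Every point $(0,0,w)$ is fixed by $G$, so every segment of such points is internally chain transitive. Chain transitivity therefore says nothing about $w$.

## 3. Certificates and steady measures

Fix a compact set $K\subset\mathbb R^n$ and let $X:=C\cap K$. Write $z\rightsquigarrow x$ if $x\in X$ is reached from $z$ by finitely many jumps of (1), possibly none, without leaving $K$. In particular, $x\rightsquigarrow x$ for all $x\in X$.

**Definition 3.1.** A continuous $\ell:X\to\mathbb R$ is *certified* if there exist a bounded Lipschitz $V:\mathbb R^n\to\mathbb R$, a bounded $p:X\to\mathbb R^n$, and $A\ge0$ such that

$$V(x)\le V(z)\qquad\text{whenever } z\rightsquigarrow x, \tag{3a}$$

$$V(z)\le V(x)+p(x)\cdot(z-x)+A|z-x|^\alpha\qquad\forall x\in X,\ z\in\mathbb R^n, \tag{3b}$$

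$$p(x)\cdot f\le-\ell(x)\qquad\forall x\in X,\ f\in F(x). \tag{3c}$$

A probability measure $\mu$ on $X$ is *steady* if $\int\ell\,d\mu\le0$ for every certified $\ell$. The set of steady measures is $\mathcal I_\alpha(K)$. The closure of the union of their supports is $Z_\alpha(K)$.

The set $\mathcal I_\alpha(K)$ is compact and convex, and may be empty. Any $\mathcal C^2$ function that does not increase across jumps in $K$ satisfies (3a) and (3b) with $p=\nabla V$, after it is cut off outside a neighborhood of $K$. No strict decrease across jumps is required.

**Lemma 3.2.** *Under [4, Assumptions 2.2 and 8.4], which provide a global attractor $\mathcal A$, the set $Z_\alpha(K)$ lies in the chain-recurrent part of $\mathcal A$.*

**Proof.** For each Morse decomposition, [4, Theorem 7.3] gives a smooth $V$ that does not increase across jumps. It certifies a nonnegative function that vanishes only on the Morse sets. Steady measures are therefore supported on those sets. Intersect over all decompositions and use [4, (67)]. $\square$

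Steady measures also have a constructive description. A *move* is a triple $(x,z,x')$ with $x\in X$ and $z\rightsquigarrow x'$. It represents a flow step from $x$ to $z$, followed by jumps to $x'$.

A *circulation* consists of a finitely supported probability $m$ on $X$ and finitely supported weights $Q\ge0$ on moves. The weights must be *balanced*: at each point, the moves starting there and the moves ending there have equal total weight. With $a_Q(x):=\sum_{z,x'}Q(x,z,x')(z-x)$, the *cost* is

$$J(m,Q):=\sum_x\operatorname{dist}\big(a_Q(x),\,m(x)F(x)\big)+\sum_{x,z,x'}Q(x,z,x')|z-x|^\alpha .$$

The function $J$ is convex and positively homogeneous, because

$$\operatorname{dist}(a,mF(x))=\max_{|p|\le1}\big(p\cdot a-m\,\sigma(x,p)\big),\qquad \sigma(x,p):=\max_{f\in F(x)}p\cdot f. \tag{4}$$

**Theorem 3.3.** *A probability measure $\mu$ on $X$ is steady if and only if there are circulations with $m_l\to\mu$ and $J(m_l,Q_l)\to0$.*

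The proof is in Section 8.

**Remark 3.4.** Let $S\subset X$ be a finite set containing the support of $m$ and both ends of each move of positive weight. Mix $(m,Q)$, with a small coefficient, with the circulation that has uniform mass on $S$ and unit weight on each $(x,x',x')$ with $x,x'\in S$. This changes $m$ and increases $J$ by arbitrarily little.

Afterwards, the rates $q(x,z,x'):=Q(x,z,x')/m(x)$ define an irreducible Markov chain on $S$ with stationary law $m$. Such a circulation is called *irreducible*. Its cost is $\int c\,dm$, where

$$c(x):=\operatorname{dist}\big(a_Q(x)/m(x),F(x)\big)+\sum_{z,x'}q(x,z,x')|z-x|^\alpha . \tag{5}$$

## 4. Asymptotic behavior of the solutions to (2)

The probabilistic tool is Chow's theorem [16, Theorem 2.17]. It says that a martingale with increments $d_i$ converges almost surely on the event $\sum_i\mathbb E[|d_{i+1}|^\alpha|\mathcal F_i]<\infty$.

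**Lemma 4.1.** *Let Assumption 2.2 hold and let $S$ be compact. Let $V$ be bounded and Lipschitz, and let (3b) and (3c) hold on $C\cap S$ with $p$ bounded and $\ell$ continuous. Then there are a constant $A'$ and a martingale $M$ such that, almost surely, for all $k<k'$,*

$$\sum_{i=k}^{k'-1}\mathbf 1_S(x_i)\big[V(z_{i+1})-V(x_i)+h_{i+1}\ell(x_i)\big]\le M_{k'}-M_k+A'\sum_{i=k}^{k'-1}e_i\mathbf 1_S(x_i).$$

*Almost surely, $M_k=o(\tau_k)$, and $M_k$ converges if $\sum_ie_i<\infty$.*

**Proof.** Let $\Delta_{i+1}:=V(z_{i+1})-V(x_i)$. When $x_i\in S$, integrate (3b) against the conditional law of $v_{i+1}$ and use (3c). This gives

$$\mathbb E[\Delta_{i+1}|\mathcal F_i]\le-h_{i+1}\ell(x_i)+A'e_i,\qquad A':=\max\{A,\sup|p|\}.$$

The integration is done for each outcome separately, so $p$ need not be measurable.

Let $M$ have the bounded increments $d_{i+1}:=\mathbf 1_S(x_i)(\Delta_{i+1}-\mathbb E[\Delta_{i+1}|\mathcal F_i])$. The stated inequality follows. Since $V$ is Lipschitz, $\mathbb E[|d_{i+1}|^\alpha|\mathcal F_i]$ is at most a constant times $e_i\mathbf 1_S(x_i)$. Chow's theorem gives the last claim.

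Next, group the indices according to $\tau_{i+1}\in[2^r,2^{r+1})$. By Assumption 2.2, group $r$ contributes $O(2^{r(1-\alpha)})$ to $\sum_ie_i\mathbf 1_S(x_i)\tau_{i+1}^{-\alpha}$, so this series converges. Hence $\sum_id_i/\tau_i$ converges, and Kronecker's lemma gives $M_k=o(\tau_k)$. $\square$

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, let $\mathbf x$ be complete in the $t$ direction, and let $K$ be compact. The following hold almost surely on the event that $\mathbf x$ eventually remains in $K$.*

*(a) Every accumulation point of $\{\mu_k\}$ belongs to $\mathcal I_\alpha(K)$. In particular, $\mu_k(U)\to1$ for every open $U\supset Z_\alpha(K)$.*

*(b) If $\sum_ie_i<\infty$, the same is true of $\mu_{k,k'}$ as $\tau_{k'}-\tau_k\to\infty$, uniformly in $k$.*

**Proof.** The certified functions form a subset of a separable normed space. Fix a countable dense family of them, and discard the null sets from Lemma 4.1, with $S=K$, for its members.

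On the event in question, there is $k_0$ such that $x_i\in X$ and $z_{i+1}\rightsquigarrow x_{i+1}$ for all $i\ge k_0$. Then $V(x_{i+1})\le V(z_{i+1})$, and the sum in Lemma 4.1 telescopes. For $k'>k\ge k_0$,

$$\sum_{i=k}^{k'-1}h_{i+1}\ell(x_i)\le2\sup|V|+M_{k'}-M_k+A'\sum_{i=k}^{k'-1}e_i .$$

For $k=k_0$, the right-hand side is $o(\tau_{k'})$. In case (b), it is bounded uniformly in $k$ and $k'$.

The path is bounded, and the steps before $k_0$ carry vanishing mass. So the measures are relatively compact, and each accumulation point is a probability $\mu$ on $X$ with $\int\ell\,d\mu\le0$. By density, $\mu$ is steady. The statement about $U$ follows from the portmanteau theorem. $\square$

**Corollary 4.3.** *Let the assumptions of [4, Theorem 8.8] hold, and let $K$ be a compact neighborhood of the global attractor. Then, almost surely:*

*(a) $\mathbf x$ converges to a single Morse set, which contains the support of a measure in $\mathcal I_\alpha(K)$;*

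*(b) for every open $U\supset Z_2(K)$, one has $\mu_{k,k'}(U)\to1$ as $\tau_{k'}-\tau_k\to\infty$, uniformly in $k$.*

**Proof.** The proof of [4, Theorem 8.8] shows that $\mathbf x$ approaches the union of the Morse sets. It also shows that a continuous function, constant on each Morse set and with distinct values on different ones, converges along $\mathbf x$. So $\mathbf x$ approaches one Morse set, which then supports every accumulation point of $\{\mu_k\}$. By Remark 2.3, Assumption 2.2 holds, and $\sum_ie_i<\infty$ when $\alpha=2$. Apply Theorem 4.2. $\square$

For instance, let $C=\mathbb R$, $F(x)=-x$, $D=\{1\}$, and $G(1)=1$. The chain-recurrent set is $\{0,1\}$. The function $V(x)=x^2$ shows that only $\delta_0$ can be steady, so Corollary 4.3 gives convergence to $0$.

**Remark 4.4.** The step-size condition in Remark 2.3 cannot be weakened. Let $C=\mathbb R$, $D=\emptyset$, $F(x)=-x$, $h_k\le1$, $\tau_k\to\infty$, $x_0=0$, and $v_{k+1}=h_{k+1}(-x_k+\xi_{k+1})$.

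If the $\xi_k$ are independent fair signs, then $|x_k|\le1$ and $\mathbb Ex_{k+1}^2\ge(1-2h_{k+1})\mathbb Ex_k^2+h_{k+1}^2$. Summing gives

$$2\tau_k\,\mathbb E\!\int x^2\,d\mu_k\ge\sum_{i\le k}h_i^2-1 .$$

So almost sure convergence of $\mu_k$ to $\delta_0$ forces $\sum_{i\le k}h_i^2=o(\tau_k)$.

Now suppose instead that, when $|x_k|\le1$, $\xi_{k+1}$ takes each of the values $\pm1/h_{k+1}$ with probability $h_{k+1}^2/2$, and that it is zero in all other cases. The conditional variance is at most $1$ and the path is bounded. If $\sum h_k^2=\infty$, the conditional Borel–Cantelli lemma shows that the path almost surely does not converge to $0$.

The next result does not assume boundedness. It uses a smooth $W\ge0$ with compact sublevel sets such that, for some $\kappa>0$,

$$\nabla W(x)\cdot f\le-\kappa W(x)\quad\forall x\in C,\ f\in F(x),\qquad W(g)\le\tfrac12W(x)\quad\forall x\in D,\ g\in G(x). \tag{6}$$

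Such a $W$ exists under [4, Assumptions 2.2 and 8.4], by [4, Proposition 8.6 and Lemma 7.1].

**Theorem 4.5.** *Let Assumptions 2.1 and 2.2 hold, let $\mathbf x$ be complete in the $t$ direction, let $W$ be as in (6), and put $K:=\{W\le2\}$. Almost surely, every vague accumulation point of $\{\mu_k\}$ is zero or a multiple of a measure in $\mathcal I_\alpha(K)$. Hence $\mu_k(S)\to0$ for every compact $S$ disjoint from $Z_\alpha(K)$.*

**Proof.** Call a pair $(V,\ell)$ *global* if:

- it satisfies the hypotheses of Lemma 4.1 for some compact $S$, with $\ell$ continuous on $\mathbb R^n$;
- $V=\sup V$ and $\ell=0$ outside $S$;
- $V(x)\le V(z)$ whenever $x\in C$ is reached from $z$ by jumps.

For a global pair, the bracket in Lemma 4.1 is nonpositive when $x_i\notin S$. Telescoping as before gives, almost surely, $\int\ell\,d\nu\le0$ for every vague accumulation point $\nu$.

Let $\psi_R$ be smooth, with $\psi_R'>0$ on $[0,R)$ and $\psi_R$ constant on $[R,\infty)$. The pair $(\psi_R(W),\kappa\psi_R'(W)W)$ is global. Taking $R\in\mathbb N$ shows that $\nu$ is concentrated on $C\cap\{W=0\}$.

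Now let $(V,p,A)$ certify $\ell$ on $K$. Extend $\ell$ continuously, and extend $p$ by zero. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $\psi:=\psi_3$, put

$$\widetilde V:=\chi(W)V+\lambda\psi(W),\qquad \widetilde p:=\chi(W)p+\big(V\chi'(W)+\lambda\psi'(W)\big)\nabla W .$$

For large $\lambda$, the pair $(\widetilde V,\chi(W)\ell)$ is global with $S=\{W\le3\}$. Indeed, $\widetilde V$ is maximal outside $S$. Inequality (3b) follows from the product rule, since $V$ is bounded and Lipschitz. Inequality (3c) follows from (6), since the coefficient of $\nabla W$ is nonnegative for large $\lambda$.

It remains to check jumps. Let $x\in C$ be reached from $z$ by at least one jump.

- If $W(z)\le1$, then $z\rightsquigarrow x$ and $\chi(W)=1$ at both points. Neither term of $\widetilde V$ increases.
- If $W(x)\ge2$, then $\chi(W)=0$ at both points, and $\psi(W)$ does not increase.
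- Otherwise, $\psi(W(z))-\psi(W(x))\ge\inf_{s\ge1}[\psi(s)-\psi(\min\{2,s/2\})]>0$. For large $\lambda$, this decrease outweighs $2\sup|V|$.

Thus $\int\ell\,d\nu=\int\chi(W)\ell\,d\nu\le0$. A countable dense family of certified functions completes the proof. $\square$

## 5. A converse result

If $h_k\to0$, then $\mu_{k+1}-\mu_k\to0$ in total variation. The accumulation set in Theorem 4.2(a) is then a nonempty, closed, connected subset of $\mathcal I_\alpha(K)$. There is no further restriction.

**Theorem 5.1.** *Let Assumption 2.1 hold, let $K$ be compact, and let $h_k\to0$ and $\tau_k\to\infty$. Let $\mathcal N\subset\mathcal I_\alpha(K)$ be nonempty, closed, and connected. Then there exist $\widehat F$, a noise sequence, and a solution of (2) such that:*

*(a) the solution remains in $K$, is complete in the $t$ direction, and satisfies Assumption 2.2;*

*(b) almost surely, the set of accumulation points of $\{\mu_k\}$ is $\mathcal N$.*

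The data $C,D,G$ are not perturbed. Taking singletons for $\mathcal N$ shows that no smaller closed set can replace $Z_\alpha(K)$ in Theorem 4.2(a).

**Proof.** Metrize weak convergence by the bounded-Lipschitz norm. Since $\mathcal N$ is compact and connected, there are $\nu_l\in\mathcal N$ that accumulate at every point of $\mathcal N$ and satisfy $\nu_{l+1}-\nu_l\to0$.

By Theorem 3.3 and Remark 3.4, there are irreducible circulations on nested finite sets $S_l$ with $m_l-\nu_l\to0$ and $J(m_l,Q_l)\le1/l$. Let $q_l$ and $c_l$ be as in Remark 3.4. For each move $(x,z,x')$, fix a sequence of jumps that realizes $z\rightsquigarrow x'$.

Integers $0=k_0<k_1<k_2<\cdots$ are chosen below. Start at a point of $S_1$ and stay there until step $k_1$. During phase $l$, that is, for $k_l\le k<k_{l+1}$, proceed from $x_k=x$ as follows:

- With probability $h_{k+1}q_l(x,z,x')$, let the flow step land at $z$, and make the fixed jumps to $x'$.
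- With the remaining probability, let it land at $x$, and make no jump.

This is a solution of (2) with $\mathbf y_k=(k,U_k)$, where the $U_k$ are independent and uniform on $[0,1]$ and $\widehat F$ uses $U_k$ to draw the move. By (5), $e_k=h_{k+1}c_l(x_k)$ during phase $l$.

Let $\mathcal L$ be the generator of chain $l$. For $y\in S_l$, irreducibility gives a solution $u$ of $\mathcal Lu=m_l(y)-\mathbf 1_{\{y\}}$. During phase $l$,

$$\sum_{i=k_l}^{k-1}h_{i+1}\big(\mathbf 1_{\{y\}}(x_i)-m_l(y)\big)=u(x_{k_l})-u(x_k)+M_k .$$

Here $M$ is a martingale that vanishes at $k_l$. The conditional variance of its increment at step $i+1$ is at most $B_lh_{i+1}$, where $B_l$ depends only on the chain.

Let $\eta\in(0,1]$ and $R>0$. Apply Doob's inequality on the ranges $[0,R]$ and $(2^{r-1}R,2^rR]$, $r\ge1$, of the elapsed time $\tau_k-\tau_{k_l}$. It shows that $|M_k|\le\eta(\tau_k-\tau_{k_l})+R$ throughout the phase, except with probability at most $5B_l/(\eta^2R)$.

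Consequently there is $R_l$, independent of the choice of phases, such that with probability at least $1-2^{-l}$,

$$(1+\max c_l)\Big\|\sum_{i=k_l}^{k-1}h_{i+1}(\delta_{x_i}-m_l)\Big\|_{\rm TV}\le\frac{\tau_k-\tau_{k_l}}{l}+R_l\qquad\forall k\in(k_l,k_{l+1}]. \tag{7}$$

Choose $k_l$ so large that the move probabilities of chain $l$ sum to at most one from step $k_l$ on, and

$$\tau_{k_l}\ge l\,(\tau_{k_{l-1}}+R_1+\dots+R_l).$$

By the Borel–Cantelli lemma, almost surely (7) holds for all large $l$. Summing over phases and using $\int c_l\,dm_l\le1/l$ gives $\sum_{i<k}e_i=o(\tau_k)$.

The same summation shows that, for $k\in(k_l,k_{l+1}]$, the measure $\mu_k$ is within $o(1)$ of a convex combination of $m_{l-1}$ and $m_l$. Hence it is within $o(1)$ of $\nu_l$, which proves (b). $\square$

## 6. Steady measures and the dynamics of (1)

A *segment* is a solution of (1) with range in $K$, compact domain, and total flow time $1$. Segments are metrized by the Hausdorff distance between their graphs. A *stationary solution* is a stationary random sequence of segments $\phi_0,\phi_1,\dots$, each starting where the previous one ends. Its occupation measure is $\mathbb E\int_0^1\delta_{\phi_0(t,j(t))}\,dt$, where $(t,j(t))\in\operatorname{dom}\phi_0$.

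A point $x$ is *recurrent* if $x\in\operatorname{omega}(\phi)$ for some solution $\phi$ from $x$ that stays in $K$ and has unbounded flow time.

The proof below uses well-posedness [17, Theorem 6.30]. Under Assumption 2.1, consider a bounded, graphically convergent sequence of solutions to $\delta$-inflations of (1), with convergent initial points and $\delta\to0$. Its limit is a solution of (1).

**Theorem 6.1.** *Suppose no complete solution of (1) stays in $K$ and only jumps. Then, for every $\alpha\in(1,2]$, $\mathcal I_\alpha(K)$ is the set of occupation measures of stationary solutions, and $Z_\alpha(K)$ lies in the closure of the set of recurrent points.*

**Proof.** Let $V$ certify $\ell$, and let $\phi$ be the concatenation of a stationary solution. By (3b) and (3c), the derivative of $V\circ\phi$ during flows is at most $-\ell\circ\phi$ almost everywhere. By (3a), $V$ does not increase from the end of one interval of flow to the start of the next. So the integral of $\ell\circ\phi$ over flow time $N$ is at most $2\sup|V|$. Take expectations, divide by $N$, and let $N\to\infty$. This shows that the occupation measure is steady.

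For the reverse inclusion, first note that there are $\delta_*>0$ and $j_*$ with the following property: solutions of the $\delta_*$-inflation that stay in $K+\delta_*\mathbb B$ make at most $j_*$ jumps in unit flow time. Otherwise, the pigeonhole principle would give solutions of the $1/i$-inflation in $K+\mathbb B/i$ with $i$ jumps within flow time $1/i$. A graphical limit of these would be a complete solution in $K$ that only jumps.

Let $\mu$ be steady. Take irreducible circulations with $m_l\to\mu$ and costs $J_l\to0$. Let $Y^l$ be the stationary continuous-time chain that makes moves at the rates $q_l$. Let $f_l(x)$ be the point of $F(x)$ nearest to $a_{Q_l}(x)/m_l(x)$. For $t\in[i,i+1]$, put

$$r(t):=\sum_{\text{moves in }(i,t]}(z-x)-\int_i^tf_l(Y^l(s))\,ds,\qquad \delta_i^l:=\sup_{[i,i+1]}|r| .$$

The process $r$ is a martingale plus a drift whose expected variation is at most $J_l$. The Burkholder–Davis–Gundy inequality and $(\sum|v|^2)^{\alpha/2}\le\sum|v|^\alpha$ give $\mathbb E\delta_i^l=O(J_l+J_l^{1/\alpha})$.

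Insert a fixed sequence of jumps for each move, and subtract $r$ from the state. This removes the displacements $z-x$ and leaves a hybrid arc with velocity $f_l(Y^l)$. The arc solves the $\delta_i^l$-inflation of (1), and it runs from $Y^l(i)$ to within $\delta_i^l$ of $Y^l(i+1)$.

Shift its time domain to start at $(0,0)$. When $\delta_i^l>\delta_*$, replace its graph by a fixed singleton. The graphs then form a stationary sequence in a compact metric space.

Pass to a subsequence that converges in law, and use Skorokhod's representation. By well-posedness, the limits are segments. They concatenate and form a stationary sequence. Graphical convergence with at most $j_*$ jumps gives convergence of the states at almost every flow time. So the occupation measure of the limit is $\lim m_l=\mu$.

Finally, by Poincaré's recurrence theorem, almost surely $\phi_i\to\phi_0$ along a subsequence. Every point in the range of $\phi_0$ is then recurrent. $\square$

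When $D=\emptyset$, this is the kind of conclusion obtained in [8] and [9]. With Zeno behavior, a new term can appear. Let $\mathcal J$ be the closure of the set of triples $(y,g,(g-y)/|g-y|)$ with $y\in D\cap K$, $g\in G(y)\cap K$, and $g\ne y$. For $U\in\mathcal C^2(\mathbb R^n)$, put

$$U[y,g,d]:=\int_0^1\nabla U(y+s(g-y))\cdot d\,ds .$$

On $\mathcal J$, this equals $(U(g)-U(y))/|g-y|$ if $g\neq y$. If $g=y$, it equals $\nabla U(y)\cdot d$, which represents a drift along a limiting direction of vanishing jumps.

**Proposition 6.2.** *Suppose some $W\in\mathcal C^2(\mathbb R^n)$ satisfies $W(g)\le W(y)-|g-y|$ for all jumps in $K$. Then, for each steady $\mu$, there are a Borel selection $f$ of $F$ and a finite measure $\lambda$ on $\mathcal J$ such that*

$$\int\nabla U\cdot f\,d\mu+\int U[y,g,d]\,d\lambda=0\qquad\forall U\in\mathcal C^2(\mathbb R^n).$$

**Proof.** Take circulations and selections $f_l$ as in the previous proof. For each jump from $y$ to $g\neq y$ in each move, let $\lambda_l$ place at the corresponding triple a mass equal to $|g-y|$ times the weight of the move.

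Balance gives $\sum Q_l\,(U(x')-U(x))=0$. Split each difference at $z$ and expand $U(z)-U(x)$ to first order:

$$\int\nabla U\cdot f_l\,dm_l+\int U[y,g,d]\,d\lambda_l=O(J_l).$$

Since $W[y,g,d]\le-1$ on $\mathcal J$, the choice $U=W$ bounds the masses of the $\lambda_l$. Pass to weak limits of $\lambda_l$ and of the laws of $(x,f_l(x))$ under $m_l$. The second limit lies on the compact graph of $F$ over $X$. By convexity, its conditional mean given $x$ is the required selection. $\square$

The hypothesis holds in Example 2.4 with $W=-a-2b$. It also holds when $G$ is the projection onto a convex set that contains a ball $x_*+r\mathbb B$, with $W(x)=|x-x_*|^2/(2r)$.

## 7. Examples

**Example 7.1** (Bouncing ball with friction, revisited). In Example 2.4, the origin is globally asymptotically stable for the $(a,b)$ subsystem. A smooth Lyapunov function for it [4, Lemma 7.1] shows that steady measures are supported on $\{a=b=0\}$.

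The quantity $w+b$ is unchanged by jumps, and its derivative during flows is $1-w$. So $V=\frac12(w+b-1)^2$ certifies $(w+b-1)(w-1)$, which equals $(w-1)^2$ when $b=0$. Thus only $\delta_{(0,0,1)}$ can be steady, for any $K$.

By Theorem 4.2, under Assumption 2.2 almost every bounded path spends asymptotically all of its flow time near $(0,0,1)$. Chain transitivity allows every value of $w$, and the flow map alone suggests $w=2$.

In the next two examples, $(a,b)$ denotes a point of the plane, $F=(0,-1)$, and $K=[-1,1]^2$.

**Example 7.2** (Jumps convert noise into drift). Let $C=\{0\}\times\mathbb R$, $D=\mathbb R^2$, and $G(a,b)=(0,b+|a|^\beta)$, where $\beta\in[1,2]$.

If $\beta\ge\alpha$, then $V=b+|a|^\beta$, cut off away from $K$, certifies $\ell\equiv1$. Hence $\mathcal I_\alpha(K)=\emptyset$.

If $\beta<\alpha$, let $x=(0,b)$ with $|b|<1$, and let $m=\delta_x$. For small $s>0$, give weight $s^{-\beta}/2$ to each of the moves $(x,(\pm s,b-s^\beta),x)$. The cost is $O(s^{\alpha-\beta})$, so $\delta_x$ is steady. By convexity and closedness, every probability on $X$ is steady. Thus $\mathcal I_\alpha(K)$ can depend on $\alpha$.

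For $\beta=1$, take the steps $h_k(\pm1,-1)$ with fair signs, each followed by a jump. They satisfy the noise conditions of [4] and hold $x_k$ constant, while noiseless steps drive $x_k$ out of $K$. The Lipschitz function $b+|a|$ satisfies (3a) and decreases along flows, so (3b) cannot be omitted.

**Example 7.3** (Smooth certificates are not enough). Let $C=D=\mathbb R^2$ and $V_0:=b-|a|$. Let $G(x)$ consist of the points of $x+\mathbb B$ at which $V_0$ equals $V_0(x)$. The concave function $V_0$, cut off away from $K$, certifies $\ell\equiv1$. So no measure is steady.

A $\mathcal C^1$ function satisfying (3a), however, is constant along the two half-lines $b=|a|$ in $K$. Its gradient therefore vanishes at the origin, and it cannot rule out $\delta_0$.

**Example 7.4** (The pathwise noise condition is not enough). Let $C=D=\mathbb R\times\{-1,1\}$, $F(w,q)=(q,0)$, and $G(w,q)=(-w,-q)$. The function $-qw$ certifies $\ell\equiv1$, so no measure is steady, for any $K$.

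Now start at $(0,1)$, take $v_k\equiv0$, and jump after every step. This path is bounded, and its errors $v_{k+1}-h_{k+1}F(x_k)$ alternate in sign. If $h_k$ decreases to zero, the sums of these errors over late windows tend to zero, as in the pathwise condition [4, (78)]. So Theorem 4.2 does not follow from that condition.

## 8. A proof of the duality theorem

**Proof** (of Theorem 3.3). Let $(V,p,A)$ certify $\ell$, and let $(m,Q)$ be a circulation. Balance and (3a)–(3c) give

$$0=\sum Q\,(V(x')-V(x))\le\sum Q\,(V(z)-V(x))\le-\int\ell\,dm+\max\{A,\sup|p|\}\,J(m,Q).$$

This proves sufficiency.

For necessity, consider the pairs $(m,c)$ such that $c\ge J(m,Q)$ for some balanced $Q$. They form a nonempty convex set. Suppose that $(\mu,0)$ is not in its closure.

Separate $(\mu,0)$ from this set, and absorb the separating constant into the function. This gives a continuous $\ell$ on $X$ and $A\ge0$ such that

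$$\int\ell\,d\mu>0,\qquad \int\ell\,dm\le A\,J(m,Q)\quad\text{for all circulations}. \tag{8}$$

If $A=0$, then $\ell\le0$, which is impossible. So $A>0$. By homogeneity, the second inequality holds for all finitely supported $m\ge0$ and all balanced $Q$. It remains to show that $\ell$ is certified, since then $\mu$ is not steady.

*Construction of $p$.* For $p\in(A\mathbb B)^X$, put $\omega_p(x,z):=p(x)\cdot(z-x)+A|z-x|^\alpha$ and

$$\Phi(p;m,Q):=\sum Q(x,z,x')\,\omega_p(x,z)-\sum m(x)\big[\ell(x)+\sigma(x,p(x))\big].$$

By (4) and (8),

$$\max_p\Phi(p;m,Q)=A\,J(m,Q)-\int\ell\,dm\ge0 .$$

The set $(A\mathbb B)^X$ is convex and is compact in the product topology. The function $\Phi$ is concave in $p$, and it is continuous in $p$ because it involves only finitely many coordinates. It is linear in $(m,Q)$, which ranges over a convex cone. Under these conditions, Fan's minimax theorem [18] gives $\max_p\inf_{m,Q}\Phi=\inf_{m,Q}\max_p\Phi$.

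So there is a single $p$ with $\Phi(p;m,Q)\ge0$ for all $(m,Q)$. Taking $m=\delta_x$ and $Q=0$ gives (3c). Taking $m=0$ shows that the sum of $\omega_p$ along any closed cycle of moves is nonnegative.

*Construction of $V$.* Fix $x_*\in X$. For $x\in X$, let $u(x)$ be the infimum of the sums of $\omega_p$ along finite chains of moves from $x_*$ to $x$. The move $(x_*,x,x)$ gives $u(x)\le\omega_p(x_*,x)$. Closing a chain with the move $(x,x_*,x_*)$ gives $u(x)\ge-\omega_p(x,x_*)$. Hence $u$ is bounded. Define

$$V_0(z):=\inf_{x\in X}\,[\,u(x)+\omega_p(x,z)\,],\qquad z\in\mathbb R^n .$$

If $z\rightsquigarrow x'$, then appending the move $(x,z,x')$ to a chain shows that $u(x')\le u(x)+\omega_p(x,z)$ for every $x\in X$. That is, $u(x')\le V_0(z)$.

With $z=x'$, and since $\omega_p(x',x')=0$, this gives $V_0=u$ on $X$. So $V_0$ satisfies (3a). It satisfies (3b) by its definition.

The functions $\omega_p(x,\cdot)$ are locally Lipschitz and tend to $+\infty$ at infinity, uniformly in $x\in X$. Hence $V_0$ has both properties. The function $V:=\min\{V_0,\max_KV_0\}$ is therefore bounded and Lipschitz. It agrees with $V_0$ on $K$ and is no larger elsewhere, so it still satisfies (3a) and (3b). Thus $\ell$ is certified. $\square$
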